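\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\Le}{\mathcal{L}_\e}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\de}{\,\mathrm{d}}

\subjclass[2020]{35F21, 35Q84, 35Q89, 41A25, 49N80}
\keywords{Mean Field Games; vanishing viscosity; rate of convergence; nonlocal coupling.}

\begin{document}

\title[A short proof of vanishing viscosity rates for MFG]{A short proof of vanishing viscosity rates for monotone Mean Field Games with nonlocal coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

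\begin{abstract}
We give a short proof of the vanishing viscosity rates of Ciampa and Goffi for Mean Field Games on the torus with a uniformly convex Hamiltonian, monotone regularizing couplings and a bounded initial density. If the couplings are cocoercive in $L^\infty$ or in $L^1$, a single argument shows that the value functions converge at rate $\e^{1/2}$ in that norm. It needs no auxiliary adjoint problem, no derivative in the viscosity and no doubling of variables. Under a uniform bound on the Hessians, we improve the Wasserstein rate for the densities from $\e^{1/8}$ to $\e^{1/2}$. We recover every assertion of their main theorem except one, which we show to be false: cocoercivity in $L^1$ alone does not give the rate $\e^{1/4}$ for the drifts in $L^\infty_tL^2_x$. It does give that rate in $L^2_{t,x}$.
\end{abstract}

\maketitle

\section{Introduction}

This note concerns the speed of convergence, as $\e\to0$, of the solutions of the Mean Field Games (MFGs) system
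\begin{equation}\label{visc}\tag{$\e$-MFG}
\begin{cases}
-\partial_t u_\e-\e\Delta u_\e+H(x,Du_\e)=F[m_\e]&\text{in }Q_T:=(0,T)\times\T^d,\\
\partial_t m_\e-\e\Delta m_\e-\dive(D_pH(x,Du_\e)m_\e)=0&\text{in }Q_T,\\
u_\e(T)=G[m_\e(T)],\qquad m_\e(0)=m_0&\text{in }\T^d.
\end{cases}
\end{equation}
Here $u_\e$ is the optimal cost of one player, $m_\e$ is the density of the population, and the nonlocal operators $F$ and $G$ describe their interaction. Systems of this kind go back to \cite{LL,HMC}.

\subsection{Well-posedness: the setting}
We work in the framework of Ciampa and Goffi \cite{CG}. Throughout, $m_0\in L^\infty(\T^d)$ is a probability density, as it is in their proofs. The couplings are regularizing:
\begin{itemize}
\item[(F)] $F:C([0,T];\Pb(\T^d))\to C(\overline Q_T)$ is continuous, has bounded range in $L^\infty_tW^{2,\infty}_x$, and sends bounded sets of $C^\alpha([0,T];\Pb(\T^d))$ to bounded sets of $C^\alpha(\overline Q_T)$;
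\item[(G)] $G:\Pb(\T^d)\to C(\T^d)$ is continuous and has bounded range in $W^{2,\infty}(\T^d)$.
\end{itemize}
They are also monotone: for all curves of measures $m_1,m_2$ and all $\mu_1,\mu_2\in\Pb(\T^d)$,
\begin{equation}\label{M}\tag{M}
\begin{gathered}
\int_0^T\!\!\int_{\T^d}(F[m_1]-F[m_2])\de(m_1-m_2)\de t\ge0,\\
\int_{\T^d}(G[\mu_1]-G[\mu_2])\de(\mu_1-\mu_2)\ge0 .
\end{gathered}
\end{equation}
The Hamiltonian $H\in C^2(\T^d\times\R^d)$ satisfies, for some $C_H>0$ and $0<\theta\le\Theta$,
\begin{equation}\label{H}\tag{H}
\begin{gathered}
|D_xH|+|D^2_{xx}H|\le C_H(1+|p|^2),\qquad |D^2_{px}H|\le C_H(1+|p|),\\
\theta\,\mathbb I_d\le D^2_{pp}H\le\Theta\,\mathbb I_d .
\end{gathered}
\end{equation}
As in \cite{CG}, our starting point is the qualitative theory of \cite[Theorems 1.7 and 1.8]{CP}. For $\e=0$ the system has a unique solution $(u,m)$, where $u$ is a Lipschitz viscosity solution and $m$ is a bounded distributional solution, and
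\begin{equation}\label{conv}
u_\e\to u\ \text{ in }C(\overline Q_T),\qquad m_\e\to m\ \text{ in }C([0,T];\Pb(\T^d)).
\end{equation}
This is the only result on MFGs that we use without proof.

\subsection{Vanishing viscosity method}
For a single Hamilton-Jacobi equation, the uniform rate $\e^{1/2}$ can be obtained by doubling the variables \cite{CL} or by the nonlinear adjoint method \cite{Evans}. Estimates in $L^1$ for semiconcave solutions are proved by duality in \cite{LT,CGM}.

For \eqref{visc}, Tang and Zhang \cite{TZ} obtained the rate $\e^{1/4}$ for $u_\e-u$ in $L^\infty$ and in $L^1$. They assumed cocoercivity conditions on the coupling, called (F1) and (F2) in Section~\ref{sec:mfg}, and used both viscosity techniques and a dual equation. Yu, Du and Tang \cite{YDT} treated non-separable Hamiltonians on $\R^d$ under a stability assumption on the associated forward-backward stochastic system.

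The closest work is \cite{CG}. Its main result, \cite[Theorem 4.6]{CG}, states the rate $\e^{1/2}$ for $u_\e-u$, in $L^\infty$ under (F1) and in $L^\infty_tL^1_x$ under (F2). In both cases it also states the rate $\e^{1/4}$ for the drifts in $L^\infty_tL^2_x$ and, when $D^2u_\e$ is uniformly bounded, the rate $\e^{1/8}$ for the densities in the distance $W_2$. The proof starts from an $\mathcal O(\e)$ bound on the quantities in \eqref{M}. It then differentiates the Hamilton-Jacobi equation in $\e$, which calls for a bound on $\partial_\e F[m_\e]$, and uses an adjoint problem, a weighted Bernstein estimate and a change of variables along stochastic flows.

\subsection{Main contributions}
All statements below are made in the above setting.
\begin{itemize}
\item We derive the rates from one pointwise convexity inequality, \eqref{key}, for two viscosities $\e$ and $\eta$. Applied to $u_\eta$, it controls the couplings. Applied to a mollification of $u_\eta$, it controls $u_\eta-u_\e$, by the same computation under (F1) and under (F2). None of the four tools just listed is needed.
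\item When $D^2u_\e$ is uniformly bounded, we obtain $W_2(m_\e(t),m(t))\le C\e^{1/2}$ without (F1) or (F2). The argument is shorter because we leave the error on the drift weighted by $m_\e$, and this weighted error is already controlled by monotonicity.
\item One assertion of \cite[Theorem 4.6]{CG} cannot be recovered. The rate $\e^{1/4}$ for the drifts in $L^\infty_tL^2_x$ is deduced there from the uniform rate for $u_\e-u$, which is established only under (F1). Proposition~\ref{counter} shows that the assertion is false under (F2) alone. We prove it under (F1), and under (F2) with bounded Hessians. Under (F2) alone we prove it in $L^2(Q_T)$. The counterexample is not used in the proof of the rates.
\end{itemize}

The ingredients, taken separately, are known. Proposition~\ref{mono} is the uniqueness computation of \cite{LL}, with the remainder estimated as in \cite[Theorem 4.2]{CG}. The interpolation used for the gradients also comes from \cite{CG}. Integral stability under a one-sided bound on the divergence goes back to Kruzhkov; see \cite{LT}. Mollifying a solution of a convex equation to get an approximate subsolution is classical \cite{Lions,BJ}, and is used in \cite{TZ} for local couplings. Trajectories are compared through Gronwall's lemma in both \cite{CG} and \cite{YDT}.

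\section{Preliminaries}

We identify functions on $\T^d=\R^d/\mathbb Z^d$ with periodic functions on $\R^d$, and write $\|\cdot\|_q$ for the norm of $L^q(\T^d)$. Viscosities lie in $(0,1]$. The constants $C$ and $K$ depend only on $d$, $T$, $H$, $\|m_0\|_\infty$ and the bounds in the assumptions in force. We set
\[
b_\e:=-D_pH(x,Du_\e),\qquad b:=-D_pH(x,Du),\qquad \Le z:=-\partial_tz-\e\Delta z-b_\e\cdot Dz .
\]
As usual, in a solution of \eqref{visc} the function $u_\e\in C(\overline Q_T)\cap C^{1,2}(Q_T)$ is a classical solution with bounded gradient, and $m_\e\in C([0,T];\Pb(\T^d))$ is a weak solution:
\begin{equation}\label{weak}
-\frac{\mathrm d}{\mathrm dt}\int_{\T^d}z\,m_\e\de x=\int_{\T^d}(\Le z)\,m_\e\de x\qquad\text{for all }z\in C^{1,2}(Q_T).
\end{equation}

We recall two standard facts. Let $B$ be a Brownian motion in $\R^d$, and let $\xi\in[0,1)^d$ be independent of $B$ with law $m_0$. If $b_\e$ is Lipschitz in $x$, uniformly in $t$, then $m_\e(t)$ is the law modulo $\mathbb Z^d$ of the solution of
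\begin{equation}\label{sde}
X^\e_t=\xi+\int_0^tb_\e(s,X^\e_s)\de s+\sqrt{2\e}\,B_t .
\end{equation}
Moreover, the $2$-Wasserstein distance satisfies $W_2(\mu,\nu)^2\le\E|X-Y|^2$ whenever $X$ and $Y$ have laws $\mu$ and $\nu$ modulo $\mathbb Z^d$.

\section{An estimate for linear parabolic inequalities}

The following energy estimate covers all Lebesgue norms at once.

\begin{lem}\label{lin}
Suppose that $\dive b_\e\ge-K$ with $K\ge0$, and that $z\in C(\overline Q_T)\cap C^{1,2}(Q_T)$ satisfies $\Le z+\frac\theta2|Dz|^2\le h$ in $Q_T$. Then, for all $q\in[1,\infty]$ and $t\in[0,T]$,
\[
\|z^+(t)\|_q\le e^{KT}\Big(\|z(T)\|_q+\int_0^T\|h(s)\|_q\de s\Big).
\]
For $q=1$, the right-hand side also bounds $\frac\theta2\iint_{Q_T}|Dz^+|^2\de x\de t$.
\end{lem}

\begin{proof}
Let $q<\infty$. Multiply by $\beta(z):=\mathbf 1_{\{z>0\}}|z|^{q-1}$ and integrate over $\T^d$. Since $\beta$ is nondecreasing, $-\int\beta(z)\Delta z\ge0$, as one sees by smoothing $\beta$ and integrating by parts. Also $-\int\beta(z)\,b_\e\cdot Dz=\frac1q\int(z^+)^q\dive b_\e$. Hence, for a.e.\ $t$,
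\[
-\frac1q\frac{\mathrm d}{\mathrm dt}\|z^+\|_q^q+\frac\theta2\int_{\T^d}\beta(z)|Dz|^2\de x\le K\|z^+\|_q^q+\|h\|_q\|z^+\|_q^{q-1}.
\]
It follows that $-\frac{\mathrm d}{\mathrm dt}\big(e^{Kt}\|z^+\|_q\big)\le e^{Kt}\|h\|_q$, and for $q=1$ we may keep $\frac\theta2\|Dz^+\|_2^2$ on the left. Now integrate in time. For $q=\infty$, let $q\to\infty$.
\end{proof}

\section{Estimates for MFGs as the viscosity vanishes}\label{sec:mfg}

We first need the usual uniform bounds, cf.\ \cite{CP,Lions}. We include their proof for completeness.

\begin{lem}\label{semi}
Assume {\rm(F)}, {\rm(G)} and \eqref{H}. There is $K$, independent of $\e$ and $t\in(0,T)$, such that
\[
|Du_\e|\le K,\qquad \|\Delta u_\e(t)\|_1\le K,\qquad \dive b_\e\ge-K,\qquad m_\e\le K .
\]
\end{lem}

\begin{proof}
The maximum principle gives $|u_\e|\le C$. Let $L(t):=\|Du_\e(t)\|_\infty$. For $|p|,|p'|\le L$, Taylor's formula, \eqref{H} and Young's inequality give
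\[
H(x\pm y,p')\ge H(x,p)\pm D_xH(x,p)\cdot y+D_pH(x,p)\cdot(p'-p)-C(1+L^2)|y|^2 .
\]
Thus $z:=u_\e(t,x+y)+u_\e(t,x-y)-2u_\e(t,x)$ satisfies $\Le z\le C(1+L^2)|y|^2$ and $z(T)\le C|y|^2$. By the maximum principle,
\[
D^2u_\e(t)\le\Lambda(t)\,\mathbb I_d,\qquad \Lambda(t):=C\Big(1+\int_t^TL(s)^2\de s\Big).
\]
Evaluating $u_\e(t)$ at $x-Du_\e(t,x)/\Lambda(t)$ then shows that $L(t)^2\le4\|u_\e(t)\|_\infty\Lambda(t)$. By Gronwall's lemma, $L$ and $\Lambda$ are bounded independently of $\e$.

Since $\Delta u_\e$ has zero mean, $\|\Delta u_\e\|_1=2\|(\Delta u_\e)^+\|_1\le C$. Next, $-\dive b_\e=\operatorname{tr}(D^2_{px}H+D^2_{pp}H\,D^2u_\e)\le C$. Therefore $e^{Ct}\|m_0\|_\infty$ is a supersolution of the Fokker-Planck equation, and it bounds $m_\e$.
\end{proof}

Fix two viscosities $\e\ne\eta$ and put
\[
r:=|\e-\eta|^{1/2},\qquad w:=u_\eta-u_\e,\qquad f:=F[m_\eta]-F[m_\e],
\]
\[
g:=w(T)=G[m_\eta(T)]-G[m_\e(T)].
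\]
Exchanging $\e$ and $\eta$ changes the signs of $w$, $f$ and $g$. Suppose that, for some constant $R$, a function $v\in C^{1,2}(Q_T)$ satisfies
\begin{equation}\label{sub}
-\partial_tv-\eta\Delta v+H(x,Dv)\le F[m_\eta]+R .
\end{equation}
Subtracting the equation of $u_\e$ and using the uniform convexity of $H$, we obtain
\begin{equation}\label{key}
\Le(v-u_\e)+\frac\theta2|D(v-u_\e)|^2\le f+R+r^2|\Delta v| .
\end{equation}
The choice $v=u_\eta$, $R=0$ gives the monotonicity estimate.

\begin{prop}\label{mono}
Assume {\rm(F)}, {\rm(G)} and \eqref{H}. Then
\begin{multline*}
\int_{\T^d}g\,(m_\eta-m_\e)(T)\de x+\iint_{Q_T}f\,(m_\eta-m_\e)\de x\de t\\
+\frac\theta2\iint_{Q_T}|Dw|^2(m_\e+m_\eta)\de x\de t\le Cr^2 .
\end{multline*}
Under \eqref{M} the three terms are nonnegative, so each is at most $Cr^2$.
\end{prop}

\begin{proof}
Integrate \eqref{key}, with $v=u_\eta$ and $R=0$, against $m_\e$. By \eqref{weak} and Lemma~\ref{semi},
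\[
\int_{\T^d}w(0)\,m_0-\int_{\T^d}g\,m_\e(T)+\frac\theta2\iint_{Q_T}|Dw|^2m_\e\le\iint_{Q_T}f\,m_\e+K^2Tr^2 .
\]
Add the same inequality with $\e$ and $\eta$ exchanged. The terms at time $0$ cancel.
\end{proof}

We say that the couplings are \emph{cocoercive in $L^q$} if, for all curves $m_1,m_2$, all times $t$ and all $\mu_1,\mu_2\in\Pb(\T^d)$,
\begin{equation}\label{coco}
\begin{aligned}
\|(F[m_1]-F[m_2])(t)\|_q^2&\le C_F\int_{\T^d}(F[m_1]-F[m_2])(t)\de(m_1(t)-m_2(t)),\\
\|G[\mu_1]-G[\mu_2]\|_q^2&\le C_F\int_{\T^d}(G[\mu_1]-G[\mu_2])\de(\mu_1-\mu_2).
\end{aligned}
\end{equation}
The two cases of interest are
\[
\text{(F1): \eqref{coco} holds with $q=\infty$;}\qquad\qquad\text{(F2): \eqref{coco} holds with $q=1$.}
\]
In \cite{CG} these conditions are written as implications: for every $\delta>0$, if the integral is at most $\tilde K\delta$, then the norm is at most $C\sqrt\delta$. Taking the infimum over the admissible $\delta$ shows that the two forms are equivalent. We also consider the condition
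\begin{equation}\label{C11}
\sup_{\e}\|u_\e\|_{L^\infty(0,T;W^{2,\infty}(\T^d))}<\infty .
\end{equation}

We can now state the main result.

\begin{thm}\label{main}
Assume {\rm(F)}, {\rm(G)}, \eqref{M}, \eqref{H} and $m_0\in L^\infty(\T^d)$, and let $(u_\e,m_\e)$ solve \eqref{visc}. Under {\rm(F1)},
\begin{equation}\label{uinf}
\|u_\e-u\|_{L^\infty(Q_T)}\le C\e^{1/2}.
\end{equation}
Under {\rm(F2)},
\begin{gather}
\|u_\e-u\|_{L^\infty(0,T;L^1(\T^d))}\le C\e^{1/2},\label{uone}\\
\|D_pH(\cdot,Du_\e)-D_pH(\cdot,Du)\|_{L^2(Q_T)}\le C\e^{1/4}.\label{btwo}
\end{gather}
Under {\rm(F1)}, or under {\rm(F2)} together with \eqref{C11},
\begin{equation}\label{binf}
\|D_pH(\cdot,Du_\e)-D_pH(\cdot,Du)\|_{L^\infty(0,T;L^2(\T^d))}\le C\e^{1/4}.
\end{equation}
Under \eqref{C11},
\begin{equation}\label{wass}
\sup_{t\in[0,T]}W_2(m_\e(t),m(t))\le C\e^{1/2}.
\end{equation}
\end{thm}

\begin{proof}
We compare the solutions with viscosities $\e$ and $\eta$ in three steps, and then let $\eta\to0$.

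\medskip\noindent
\textit{\underline{Step 1}: The value functions.} Let $q=\infty$ under (F1) and $q=1$ under (F2). Proposition~\ref{mono}, \eqref{coco} and the Cauchy-Schwarz inequality in time give
\begin{equation}\label{data}
\|g\|_q+\int_0^T\|f(t)\|_q\de t\le Cr .
\end{equation}
Let $v:=\rho_r*u_\eta$, where $\rho_r$ is a standard mollifier in $x$ of radius $r$. Since $|Du_\eta|\le K$, we have $|v-u_\eta|\le Kr$ and $|\Delta v|\le C/r$. By Jensen's inequality and the bound on $D_xH$,
\[
H(x,Dv)\le\int\rho_r(y)H\big(x,Du_\eta(t,x-y)\big)\de y\le\rho_r*\big(H(\cdot,Du_\eta)\big)+Cr .
\]
Also $\rho_r*F[m_\eta]\le F[m_\eta]+Cr$. Convolving the equation of $u_\eta$ with $\rho_r$, we see that $v$ satisfies \eqref{sub} with $R=Cr$. By \eqref{key}, the function $z:=v-u_\e$ satisfies
\[
\Le z+\frac\theta2|Dz|^2\le f+Cr,\qquad |z-w|\le Kr .
\]
Lemma~\ref{lin} and \eqref{data} yield $\|w^+(t)\|_q\le Cr$. Exchanging $\e$ and $\eta$, we conclude that
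\begin{equation}\label{wq}
\|w(t)\|_q\le Cr\qquad\text{for all }t\in[0,T].
\end{equation}

\medskip\noindent
\textit{\underline{Step 2}: The gradients.} Let $q'$ be the conjugate exponent of $q$. Then $\|\Delta w(t)\|_{q'}\le C$, by Lemma~\ref{semi} if $q=\infty$, and by \eqref{C11} if $q=1$. Under the assumptions of \eqref{binf}, therefore,
\begin{equation}\label{Dw}
\|Dw(t)\|_2^2=-\int_{\T^d}w\,\Delta w\de x\le\|w(t)\|_q\|\Delta w(t)\|_{q'}\le Cr .
\end{equation}
Under (F2) alone, apply the last assertion of Lemma~\ref{lin} to $z=w$ and $h=f+r^2|\Delta u_\eta|$. By \eqref{data} and Lemma~\ref{semi} we get $\iint|Dw^+|^2\le Cr$, and by symmetry
\begin{equation}\label{Dw2}
\iint_{Q_T}|Dw|^2\de x\de t\le Cr .
\end{equation}

\medskip\noindent
\textit{\underline{Step 3}: The densities.} Under \eqref{C11} the drifts are uniformly Lipschitz in $x$, so
\[
|b_\e(t,x)-b_\eta(t,y)|\le\Theta|Dw(t,x)|+C|x-y| .
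\]
Solve \eqref{sde} for $\e$ and for $\eta$ with the same $\xi$ and $B$. Since $X^\e_s$ has law $m_\e(s)$,
\[
\E|X^\e_t-X^\eta_t|^2\le C\int_0^t\E|X^\e_s-X^\eta_s|^2\de s+C\iint_{Q_T}|Dw|^2m_\e\de x\de s+C(\sqrt\e-\sqrt\eta)^2 .
\]
The last two terms are at most $Cr^2$, by Proposition~\ref{mono} and the definition of $r$. Gronwall's lemma gives
\begin{equation}\label{Wr}
W_2(m_\e(t),m_\eta(t))\le Cr .
\end{equation}

\medskip
Finally let $\eta\to0$, so that $r\to\sqrt\e$. By \eqref{conv}, the bounds \eqref{wq} and \eqref{Wr} become \eqref{uinf}, \eqref{uone} and \eqref{wass}. The bounds \eqref{Dw} and \eqref{Dw2} pass to the limit by weak lower semicontinuity. They give \eqref{binf} and \eqref{btwo}, because $|b_\e-b|\le\Theta|Du_\e-Du|$.
\end{proof}

\section{A counterexample under (F2)}

We show that \eqref{binf} does not follow from (F2) alone. In the example, viscosity pushes mass into small gaps in the support of $m_0$. The terminal cost reacts by growing a narrow bump elsewhere. This bump is small in $L^1$, but it is high enough to displace a shock by much more than $\sqrt\e$.

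\begin{prop}\label{counter}
Let $d=T=1$, $H(x,p)=p^2/2$ and $F=0$. There are a bounded probability density $m_0$, a coupling $G$ satisfying {\rm(G)}, \eqref{M} and {\rm(F2)}, and a sequence $\e_j\to0$ such that
\[
\e_j^{-\gamma}\,\|Du_{\e_j}-Du\|_{L^\infty(0,1;L^2(\T))}\to\infty\qquad\text{for every }\gamma>\tfrac16 .
\]
\end{prop}

\begin{proof}
Below, $c$ and $C$ denote positive constants independent of $j$.

\medskip\noindent
\textit{\underline{Step 1}: The data.} Let $g_0$ be the periodic function equal to $8\big((\frac1{16}-y^2)^+\big)^2$ on $[-\frac12,\frac12]$. Put $\ell:=1/\sqrt{32}$, $A:=3/128$, and $V_0(y):=g_0(y)+y^2/2-A$ for $y\in\R$. Then $V_0=8(y^2-\ell^2)^2$ for $|y|\le\frac14$, and $V_0\ge y^2/8$ for $|y|\ge\frac14$. In particular,
\begin{equation}\label{wells}
V_0(\pm\ell)=0,\qquad V_0(y)\ge\tfrac18(|y|-\ell)^2 .
\end{equation}
For $j\ge3$ set
\[
h_j:=2^{-j^2},\qquad r_j:=h_j^3,\qquad \e_j:=r_j^2,\qquad \sigma_j:=2^{-j}h_j^2,\qquad \delta_j:=2^{-j}\e_j .
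\]
Divide $I_j:=[\frac12+2^{-j},\frac12+2^{1-j}]$ into cells of length $4r_j$, and let $Z_j$ be the set of their centres. Remove from $[\frac12,\frac34]$ all the intervals $(\zeta-r_j,\zeta+r_j)$ with $\zeta\in Z_j$ and $j\ge3$. The remaining set $S$ has measure $\frac18$, and we take $m_0:=8\cdot\mathbf 1_S$.

Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Define periodic functions by
\[
\Phi_j(y):=\e_j\sum_{\zeta\in Z_j}\chi\Big(\frac{y-\zeta}{r_j}\Big)+\sigma_j\,\chi\Big(\frac{y-\ell}{h_j}\Big),\qquad y\in[0,1].
\]
They are nonnegative, and they vanish on $S$ and at $-\ell$. Let
\[
G[\mu]:=g_0+\sum_{j\ge3}a_j(\mu)\Phi_j,\qquad a_j(\mu):=\min\Big\{1,\ \delta_j^{-1}\int_\T\Phi_j\de\mu\Big\}.
\]
The series converges uniformly in $(y,\mu)$, so $G$ is continuous. The bumps centred in $\bigcup_jZ_j$ have disjoint supports and bounded $C^2$ norms, while the $j$-th bump at $\ell$ has $C^2$ norm at most $C2^{-j}$. Hence (G) holds.

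Put $\alpha_j:=a_j(\mu_1)-a_j(\mu_2)$. Since $\min\{1,\cdot\}$ is nondecreasing and $1$-Lipschitz,
\[
\int_\T(G[\mu_1]-G[\mu_2])\de(\mu_1-\mu_2)\ge\sum_j\delta_j\alpha_j^2 .
\]
On the other hand $\|\Phi_j\|_1\le3\cdot2^{-j}r_j$, so $\sum_j\|\Phi_j\|_1^2/\delta_j\le9$. By the Cauchy-Schwarz inequality, $\|G[\mu_1]-G[\mu_2]\|_1^2\le9\sum_j\delta_j\alpha_j^2$. This proves \eqref{M} and (F2).

We have $G[m_0]=g_0$. The Hopf-Lax solution $u$ with terminal datum $g_0$ vanishes on $[0,1]\times[\frac14,\frac34]$. Therefore this $u$, together with $m(t)\equiv m_0$, is the solution of the first-order system.

\medskip\noindent
\textit{\underline{Step 2}: The viscous terminal cost.} Let $\e=\e_j$ and $g_j:=G[m_\e(1)]$. Since $g_j\ge0$, we have $u_\e\ge0$. The Hopf-Cole transform $\varphi:=e^{-u_\e/(2\e)}\le1$ solves $\partial_t\varphi+\e\Delta\varphi=0$. A direct computation shows that $\varphi(t)\,e^{\e t\Delta}(m_0/\varphi(0))$ solves the Fokker-Planck equation with datum $m_0$, so it equals $m_\e(t)$. Hence
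\[
m_\e(1)\ge e^{-g_j/(2\e)}\,e^{\e\Delta}m_0 .
\]
On $I_j$ we have $g_j\le\e$. We also have $e^{\e\Delta}m_0\ge c$ there, because $S$ fills half of each cell and the cells have length $4\sqrt\e$. As $\Phi_j=\e$ on a quarter of $I_j$, it follows that $a_j(m_\e(1))\ge c$.

Set $V_j(y):=g_j(y)+y^2/2-A$. Then $V_j\ge V_0$, $V_j(-\ell)=0$, and $V_j\ge c\sigma_j$ for $|y-\ell|\le h_j/2$. By \eqref{wells}, $V_j\ge h_j^2/32$ on the rest of $[0,1]$. Moreover $V_j\ge y/8$ for $y\ge1$, and $V_j\ge0$ for $y\le0$. With $s:=c\sigma_j$ and $c$ small enough, we conclude that
\begin{equation}\label{tilt}
V_j(y)\ge sy\qquad\text{for all }y\in\R .
\end{equation}

\medskip\noindent
\textit{\underline{Step 3}: Displacement of the shock.} Apply \eqref{uinf} to the uncoupled problem with the fixed terminal cost $g_j$. Its constant is uniform in $j$, since the $g_j$ are bounded in $W^{2,\infty}$. Thus $u_\e$ is within $C\sqrt\e$ of the Hopf-Lax solution with datum $g_j$. Consequently $\omega:=u_\e(0,\cdot)-u(0,\cdot)$ satisfies
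\[
\Big|\,\omega(x)-\min_{y\in\R}\big(V_j(y)-xy\big)+\min_{y\in\R}\big(V_0(y)-xy\big)\Big|\le C\sqrt\e .
\]
At $x=0$ both minima vanish. At $x=s$ the first is nonnegative by \eqref{tilt}, and the second is at most $-s\ell$. Since $\sqrt{\e_j}/\sigma_j=2^jh_j\to0$, we get $\omega(s)-\omega(0)\ge s\ell/2$ for large $j$. By the Cauchy-Schwarz inequality on $[0,s]$,
\[
\|\omega'\|_2\ge\frac\ell2\sqrt s\ge c\,2^{-j/2}h_j=c\,\e_j^{\frac16+\frac1{12j}} .
\]
Finally, $t\mapsto\|D(u_\e-u)(t)\|_2$ is lower semicontinuous, because $u_\e-u$ is continuous. The same lower bound therefore holds for its essential supremum over $(0,1)$.
\end{proof}

\end{document}
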